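\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sa}{\mathsf{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Optimal rates of the random-walk Metropolis algorithm for exchangeable target distributions, and the optimality of Cauchy increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the random-walk Metropolis algorithm can be in dimension $d$ when its increment distribution is arbitrary. For every de Finetti mixture other than a location mixture, we show that no increment distribution has a rate better than $d^2$. For scale mixtures of a symmetric density with Hellinger index $\beta\in(0,2]$, we find the optimal rate exactly. It is $d^2$ for $\beta>1$, $(d\log d)^2$ for $\beta=1$, and $d^{2/\beta}$ for $\beta<1$. Independent Cauchy increments, tuned to any fixed acceptance probability, attain it in all three cases. Isotropic normal increments and one-coordinate updates lose a power of $d$ whenever $\beta<2$.
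\end{abstract}

\section{Introduction}

The random-walk Metropolis (RWM) algorithm for a target $P^d(\dif x)=p^d(x)\dif x$ on $\R^d$ draws $w$ from a symmetric increment distribution $\Gamma^d$. It then moves from $x$ to $x+w$ with probability $\min\{1,p^d(x+w)/p^d(x)\}$. Optimal scaling theory, beginning with \citet{RGG}, tunes $\Gamma^d$ within a given family.

\citet{K14} posed the harder problem of optimising over all increment distributions. He showed that the best rate is $d$ for the standard normal target. For heavy-tailed scale mixtures of the normal distribution, he showed that no choice achieves $d^{2-\epsilon}$. Normal increments achieve $d$ and $d^2$ respectively \citep{K20}, so heavy-tailed increments gain no power of $d$ on these targets. Both arguments use the rotational symmetry of the target. They leave open which targets force the rate $d^2$, and whether the normal distribution remains the right increment without that symmetry.

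We answer the first question for all mixtures of i.i.d.\ laws. Any random parameter other than a location forces at least $d^2$ iterations, whatever the tails or the smoothness (Theorem \ref{thm:exch}). The answer to the second question is negative, and the following is the simplest case of our result.

\begin{theorem}\label{thm:intro}
Let $P^d$ be the law of $e^\theta(Z_1,\ldots,Z_d)$, where $\theta,Z_1,Z_2,\ldots$ are independent, $\theta$ has a positive continuous density, and $Z_i$ is uniform on $[-1,1]$. The optimal rate of the RWM algorithm among all increment distributions is $(d\log d)^2$. It is attained by increments with independent Cauchy coordinates of scale $1/(d\log d)$. Rotationally symmetric increments and one-coordinate updates need at least order $d^3$ iterations.
\end{theorem}

Theorem \ref{thm:main} replaces the uniform density by a symmetric density whose squared Hellinger distance under a small shift or dilation of size $r$ is of order $r^\beta$. The rates are as follows.
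\begin{center}
\begin{tabular}{l|ccc}
 & $1<\beta\le2$ & $\beta=1$ & $0<\beta<1$\\\hline
example & normal, semicircle & uniform & arcsine\\
optimal rate over all $\Gamma^d$ & $d^2$ & $(d\log d)^2$ & $d^{2/\beta}$\\
independent Cauchy & $d^2$ & $(d\log d)^2$ & $d^{2/\beta}$\\
isotropic or one-coordinate & $\gtrsim d^{1+2/\beta}$ & $\gtrsim d^3$ & $\gtrsim d^{1+2/\beta}$
\end{tabular}
\end{center}
The user need not know $\beta$, since it suffices to keep the mean acceptance probability away from $0$ and $1$. These rates refer to fixed accuracy from a stationary or warm start. We do not identify the constants.

The closest earlier result on lower bounds, apart from \citet{K14}, is due to \citet{CPS}. They showed that $\log p^d$ changes by $O(1)$ in one Metropolis step. This gives a relaxation time of at least order $d^2$ when $\log p^d$ fluctuates on the scale $d$, as it does for scale mixtures. Proposition \ref{prop:info} extends their argument to noisy observations of the state, which detect parameters that leave the entropy unchanged. The rates above $d^2$ require a different argument.

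On the side of upper bounds, \citet{Qin} treats normal increments for scale mixtures of smooth strongly log-concave laws by Markov chain decomposition. \citet{JR} showed that heavy-tailed increments improve polynomial convergence in a fixed dimension. For product targets, \citet{NRY} and \citet{VK} found that irregular densities slow down light-tailed increments, and \citet{NR} found cases in which Cauchy increments have a larger mean squared jump than normal ones. These works do not establish optimality among all increments. Faster algorithms outside the RWM class are studied in \citet{K18}.

Throughout, $c,C>0$ are constants that may change from line to line and do not depend on $d$, $w$ or $\Gamma^d$. We write $a\asymp b$ if $c\le a/b\le C$. The Euclidean norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. The Cauchy density with scale $\sigma$ is $\gamma_\sigma(w)=\sigma/\{\pi(\sigma^2+w^2)\}$.

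\section{Preliminary}
\subsection{Assumptions for the target distribution}

Let $\xi_1,\xi_2,\ldots$ be an infinite exchangeable sequence of real random variables. Let $P^d$ be the law of $\xi^d=(\xi_1,\ldots,\xi_d)$, and assume that it has a density $p^d$. By de Finetti's theorem, the $\xi_i$ are i.i.d.\ given a random probability measure $F$, the limit of their empirical distributions. We call the target a \emph{location mixture} if $F$ is almost surely a translate of one deterministic law.

The target is a \emph{scale mixture} if $\xi_i=e^\theta Z_i$, where $\theta\sim Q$ is independent of the i.i.d.\ variables $Z,Z_1,Z_2,\ldots$ with density $f$. Write $f_{u,v}$ for the density of $e^uZ+v$, and set
\[
\psi_{u,v}=\sqrt{f_{u,v}},\qquad \psi=\sqrt f,\qquad p_\theta(x)=\prod_{i=1}^df_{\theta,0}(x_i).
\]

\begin{assumption}\label{ass}
The target is a scale mixture, $Q$ has a positive continuous density on $\R$, $f$ is even, and $\E|Z|^3<\infty$. For some $\beta\in(0,2]$ and all $|u|+|v|\le1$,
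\[
c(|u|+|v|)^\beta\le\int(\psi_{u,v}-\psi)^2\dif x\le\int(1+x^2)(\psi_{u,v}-\psi)^2\dif x\le C(|u|+|v|)^\beta.
\]
\end{assumption}

No moment of $Q$ is required, so $P^d$ may have arbitrarily heavy tails. Conditions of this type are standard for nonregular statistical models \citep{IH}. The normal, Laplace and logistic densities have $\beta=2$.

For $0<\beta<2$, the density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$ has index $\beta$. Indeed, put $r=|u|+|v|$. One endpoint of the support moves by order $r$, the points within $O(r)$ of the endpoints have mass of order $r^\beta$, and $\psi'(x)^2\le C(1-|x|)^{\beta-3}$ controls the remaining points.

Let $\beta_0=\min\{\beta,1\}$. Let $\lambda(u)=|u|^\beta$ for $|u|\le1$ and $\lambda(u)=|u|$ otherwise.

\begin{lemma}\label{lem:aff}
Under Assumption \ref{ass}, $f\in L^{1/(1-b)}$ for $0<b<\beta_0$, and
\[
\int\psi\,\psi_{u,v}\,\dif x\le\exp\left(-c\lambda(u)-c\min\{|v|,1\}^\beta\right)\qquad(u,v\in\R).
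\]
\end{lemma}

\begin{proof}
The bound $\|\psi_{0,v}-\psi\|_2^2\le C|v|^\beta$ puts $\psi$ in the Sobolev space $H^{b/2}(\R)$, which embeds in $L^{2/(1-b)}$. Also $\psi\in L^1$, because $\E Z^2<\infty$. Hence $\psi\in L^p$ for all $p$ near $2$. Since $\|\psi_{u,v}\|_p=e^{u(1/p-1/2)}\|\psi\|_p$, H\"older's inequality bounds the integral by $Ce^{-c|u|}$.

The integral is continuous in $(u,v)$ and less than $1$ off the origin. It tends to $0$ as $|v|\to\infty$, uniformly for bounded $u$. Near the origin it is at most $1-c(|u|+|v|)^\beta$. These facts give the claim.
\end{proof}

\subsection{Consistency and the Dirichlet form}

Let $(X^d_m)_{m\ge0}$ be the RWM chain with $X_0^d\sim P^d$, and let $T$ be its transition operator on $L^2(P^d)$. For $E\subset\{1,\ldots,d\}$, let $\pi_Ex=(x_i)_{i\in E}$. The first notion below is that of \citet{K14}.

\begin{definition}
The algorithm is weakly consistent with the rate $\alpha(d)$ if
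\[
\frac1M\sum_{m=0}^{M-1}h(\pi_EX^d_m)-P^d(h\circ\pi_E)\overset{p}{\to}0
\]
for every $k$, every bounded continuous $h$ on $\R^k$, every sequence of $k$-element sets $E=E^d$, and every $M=M(d)\to\infty$ with $M/\alpha(d)\to\infty$. It mixes with the rate $\alpha(d)$ if $\sup_{\|h\|_\infty\le1}\Var_{P^d}(T^Mh)\to0$ for every such $M$, where now $h$ ranges over functions on $\R^d$.
\end{definition}

Mixing implies weak consistency, since the autocovariances then vanish uniformly beyond a lag $o(M)$. By the Cauchy--Schwarz inequality, it also implies convergence in total variation from initial laws whose densities are bounded in $L^2(P^d)$. All our lower bounds hold for the weaker notion.

The Dirichlet form of the chain is $\cE(\phi)=\int\cE_w(\phi)\Gamma^d(\dif w)$, where
\[
\cE_w(\phi)=\frac12\int\min\{p^d(x),p^d(x+w)\}\,(\phi(x+w)-\phi(x))^2\dif x.
\]

\begin{lemma}\label{lem:slow}
Let $R(d)\to\infty$. Suppose that $\phi_d$ are uniformly bounded, that $\phi_d(\xi^d)$ converges in probability to a nonconstant variable $G$, and that $\cE(\phi_d)\le C/R(d)$. Then every rate of weak consistency satisfies $\liminf\alpha(d)/R(d)>0$.
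\end{lemma}

\begin{proof}
Otherwise there is an admissible $M$ with $M=o(R(d))$ along a subsequence. Since $G$ is a nonconstant function of $(\xi_i)$, we have $\Cov(h(\xi^k),G)\ne0$ for some $k$ and some bounded continuous $h$. By reversibility and the inequality $1-t^m\le m(1-t)$ on $[-1,1]$,
\[
\E(\phi_d(X_m^d)-\phi_d(X_0^d))^2\le2m\,\cE(\phi_d).
\]
Take $E=\{1,\ldots,k\}$. Along the subsequence, the covariance of $\phi_d(X_0^d)$ and $M^{-1}\sum_{m<M}h(\pi_EX_m^d)$ therefore tends to $\Cov(h(\xi^k),G)$. Weak consistency would make it tend to $0$.
\end{proof}

\begin{lemma}\label{lem:fast}
Suppose that the characteristic function of $\Gamma^d$ is nonnegative. Then $T\ge0$, and $\cE(T^Mh)\le1/M$ for $\|h\|_\infty\le1$. In particular, the algorithm mixes with the rate $R(d)$ if $\|\phi_d\|_\infty\le1$ and $\cE(\phi_d)=o(1/R(d))$ together imply $\Var_{P^d}(\phi_d)\to0$.
\end{lemma}

\begin{proof}
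We use the level-set argument of \citet{RU}. With $\phi_t=\phi1_{\{p^d>t\}}$, Plancherel's theorem gives
\[
P^d(\phi\,T\phi)\ge\int_0^\infty\dif t\int\Gamma^d(\dif w)\int\phi_t(x)\phi_t(x+w)\dif x\ge0.
\]
The rest follows from $t^{2M}(1-t)\le1/M$ on $[0,1]$.
\end{proof}

\section{Main results}
\subsection{Optimality for exchangeable target distributions}

The next proposition holds for an arbitrary density $p^d$. Let $\mathbb T=(\R/L\mathbb Z)^d$ carry its uniform probability measure $\dif y$, and let $\rho$ be a positive continuous probability density on $\mathbb T$. Set
\[
\bar p(y)=\int_{\R^d}\rho(y-x)p^d(x)\dif x,\qquad H(x)=\int_{\mathbb T}\rho(y-x)\log\bar p(y)\,\dif y.
\]

\begin{proposition}\label{prop:info}
For every $w\in\R^d$, $\cE_w(H)\le4e^{-2}$.
\end{proposition}

\begin{proof}
By Jensen's inequality, followed by integration in $x$,
\begin{align*}
2\cE_w(H)&\le\iint\min\{p^d(x),p^d(x+w)\}\rho(y-x)\log^2\frac{\bar p(y+w)}{\bar p(y)}\,\dif x\,\dif y\\
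&\le\int\min\{\bar p(y),\bar p(y+w)\}\log^2\frac{\bar p(y+w)}{\bar p(y)}\,\dif y.
\end{align*}
As in \citet{CPS}, we conclude by $\min\{s,t\}\log^2(s/t)\le4e^{-2}(s+t)$.
\end{proof}

Let $\mathcal T$ be the countable set of real trigonometric polynomials $\eta$ with rational coefficients, frequencies in $2\pi\mathbb Q\setminus\{0\}$, and $\|\eta\|_\infty<1$. For a probability measure $F$ on $\R$, let $G_\eta(F)$ be the mean of $(1+F*\eta)\log(1+F*\eta)$ over a period. Each $G_\eta$ is weakly continuous. Together they determine $F$ up to translation (Lemma \ref{lem:ident}).

\begin{theorem}\label{thm:exch}
Let $P^d$ be any exchangeable target as above, and let $\Gamma^d$ be any symmetric increment distribution.
\begin{enumerate}
\item[(i)] If the target is not a location mixture, then every rate of weak consistency satisfies $\liminf\alpha(d)/d^2>0$.
\item[(ii)] Let $M=o(d^2)$, and let $F_m^d$ be the empirical distribution of the coordinates of $X_m^d$. In every limit in law $(F_0,F_1)$ of a subsequence of $(F_0^d,F_M^d)$, the measure $F_1$ is almost surely a translate of $F_0$.
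\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta\in\mathcal T$ with period $L$. Take $\rho(y)=\prod_i(1+\eta(y_i))$ and $\phi_d=H/d$. The functions $\phi_d$ are uniformly bounded, and $\cE(\phi_d)\le d^{-2}$ by Proposition \ref{prop:info}. We claim that
\begin{equation}\label{eq:smb}
\phi_d(\xi^d)\overset{p}{\to}G_\eta(F).
\end{equation}
Let $Y_i$ be $\xi_i$ plus an independent noise with density $1+\eta$, modulo $L$. Given $F$, the $Y_i$ are i.i.d.\ with density $l_F=1+F*\eta$, and $Y^d=(Y_1,\ldots,Y_d)$ has marginal density $\bar p$. The ratio $\bar p(Y^d)/\prod_{i\le d}l_F(Y_i)$ has mean $1$, so it is bounded in probability.

For any $\epsilon>0$, the same ratio is at least $e^{-\epsilon d}\nu(B)$. Here $\nu$ is the law of $\log l_F$ in the separable space $C(\R/L\mathbb Z)$, and $B$ is the $\epsilon$-ball around $\log l_F$, so $\nu(B)>0$ almost surely. By the law of large numbers, $d^{-1}\log\bar p(Y^d)\to G_\eta(F)$ in probability, and in $L^1$ by boundedness. Conditioning on $(\xi_i)_{i\ge1}$ gives (\ref{eq:smb}).

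If the target is not a location mixture, then some $G_\eta(F)$ is nonconstant by Lemma \ref{lem:ident}. So (i) follows from Lemma \ref{lem:slow}. For (ii), (\ref{eq:smb}) and stationarity give $\phi_d(X_m^d)-G_\eta(F_m^d)\overset{p}{\to}0$ for $m=0,M$. Also $\E(\phi_d(X_M^d)-\phi_d(X_0^d))^2\le2M/d^2$. Hence $G_\eta(F_0)=G_\eta(F_1)$ almost surely for all $\eta\in\mathcal T$, and Lemma \ref{lem:ident} applies.
\end{proof}

Section \ref{sec:attain} shows that the theorem is sharp. Location mixtures with an absolutely continuous location have the optimal rate $d$, and regular parametric mixtures attain $d^2$.

\subsection{Lower bounds for heavy-tailed target distributions}

From here to the end of Section 3, Assumption \ref{ass} is in force. Let $Q(\dif\theta|x)$ be the conditional law of $\theta$ given $\xi^d=x$. For $w\in\R^d$, we attach a latent scale to each end of an accepted move by setting
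\[
\mu_w(\dif x,\dif\theta,\dif\theta')=\min\{p^d(x),p^d(x+w)\}\,\dif x\;Q(\dif\theta|x)\,Q(\dif\theta'|x+w).
\]
Write $u=\theta'-\theta$, $z=e^{-\theta}x$, $z'=e^{-\theta'}(x+w)$ and $D(w)=\sum_i\min\{|w_i|,1\}^\beta$. By construction,
\begin{equation}\label{eq:dom}
\text{the images of $\mu_w$ under $(\theta,z)$ and under $(\theta',z')$ are at most $Q\otimes f^{\otimes d}$.}
\end{equation}

\begin{lemma}\label{lem:couple}
Let $V=d\,\lambda(u)+D(e^{-\theta}w)$. Then $\mu_w(V\ge t)\le Ce^{-ct}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\delta=(e^{-\epsilon t}/d)^{1/\beta}$, $I_j=[j\delta,(j+1)\delta)$ and $Q_j=Q(I_j)$. Call $(x,\theta)$ bad if $p_\theta(x)>2p_{j\delta}(x)$, where $\theta\in I_j$. Given $\theta$, this has probability at most $2\int(p_\theta-p_{j\delta})^+\le C\sqrt{d\delta^\beta}$. By (\ref{eq:dom}), the event that $(x,\theta)$ or $(x+w,\theta')$ is bad has $\mu_w$-mass at most $Ce^{-\epsilon t/2}$.

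Let $V_{jk}$ be the value of $V$ at $(\theta,\theta')=(j\delta,k\delta)$. Off the bad event, the mass of $\{\theta\in I_j,\theta'\in I_k\}$ is at most
\[
2\int\min\{Q_jp_{j\delta}(x),Q_kp_{k\delta}(x+w)\}\dif x\le2\sqrt{Q_jQ_k}\,e^{-cV_{jk}}
\]
by Lemma \ref{lem:aff}. On $I_j\times I_k$ we have $V\le C(V_{jk}+1)$. Since $\sum_j\sqrt{Q_jQ_{j+n}}\le1$, the cells that meet $\{V\ge t\}$ contribute at most
\[
Ce^{-ct}\sum_{n\in\mathbb Z}e^{-cd\lambda(n\delta)}\le Ce^{-ct}(1+d^{-1/\beta}/\delta)\le Ce^{-ct+\epsilon t/\beta}.
\]
The constants do not depend on $\epsilon$, so we may take $\epsilon$ small.
\end{proof}

Let $\Omega_L=\{|\theta|\le L,|u|\le1\}$. For fixed $L$ and $n$, the lemma gives
\begin{equation}\label{eq:omega}
\mu_w(|u|>1)\le Ce^{-cd},\qquad\int_{\Omega_L}(1+d|u|^\beta)^n\dif\mu_w\le Ce^{-cD(w)}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\zeta(\theta)=(1-|\theta|)^+$. In each of the following cases there are functions $0\le\phi_d\le1$ with $\phi_d(\xi^d)\overset{p}{\to}\zeta(\theta)$ and the stated bound.
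\begin{enumerate}
\item[(i)] For any $\Gamma^d$, $\cE(\phi_d)\le Cd^{-2/\beta}$.
\item[(ii)] For $\beta=1$ and any $\Gamma^d$, $\cE(\phi_d)\le C(d\log d)^{-2}$.
\item[(iii)] If $\Gamma^d$ is concentrated on the coordinate axes, or is rotationally symmetric, $\cE(\phi_d)\le Cd^{-1-2/\beta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] \emph{Proof of (i).} Let $\zeta_n(\xi^n)=\E[\zeta(\theta)|\xi^n]$. This martingale converges to $\zeta(\theta)$, since $\theta$ is a function of $F$. By Jensen's inequality and Lemma \ref{lem:couple},
\begin{equation}\label{eq:post}
2\cE_w(\zeta_d)\le\int(\zeta(\theta')-\zeta(\theta))^2\dif\mu_w\le\int(V/d)^{2/\beta}\dif\mu_w\le Cd^{-2/\beta}.
\end{equation}

\item[(b)] \emph{The test function for (ii).} We correct $\theta$ by statistics at about $\log d$ length scales. Let $r$ range over those of $1,\frac12,\frac14,\ldots$ that are at least $d^{-1/2}$, and let $N\asymp\log d$ be their number. With $g_r$ from Lemma \ref{lem:g}, set
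\[
\Theta(x,\theta)=\theta+\frac1{dN}\sum_{i=1}^d\sum_rg_r(e^{-\theta}x_i),\qquad\phi_d(x)=\int\zeta(\Theta(x,\theta))\,Q(\dif\theta|x).
\]
The difference $\Theta(\xi^d,\theta)-\theta$ is an average of $d$ uniformly bounded, centred, independent variables. So $\phi_d(\xi^d)\overset{p}{\to}\zeta(\theta)$.

Write $\Theta'=\Theta(x+w,\theta')$. For a large fixed $L$, both $\zeta(\Theta)$ and $\zeta(\Theta')$ vanish on $\{|u|\le1\}\setminus\Omega_L$. By Jensen's inequality and (\ref{eq:omega}), it suffices to prove
\begin{equation}\label{eq:goal}
\int_{\Omega_L}\{dN(\Theta'-\Theta)\}^2\dif\mu_w\le C.
\end{equation}
Put $v=e^{-\theta}w$, so that $z'=e^{-u}(z+v)$, and put $\dot g_r(y)=yg_r'(y)$. Then $dN(\Theta'-\Theta)=S_1(z')-S_1(z)+S_2+S_3$, where
\begin{gather*}
S_1(z)=\sum_i\sum_{r<|w_i|}g_r(z_i),\qquad S_2=\sum_i\sum_{r\ge|w_i|}\{g_r(z_i+v_i)-g_r(z_i)\},\\
S_3=\int_0^u\Big\{dN-\sum_i\sum_{r\ge|w_i|}\dot g_r(e^{-s}(z_i+v_i))\Big\}\dif s.
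\end{gather*}

\item[(c)] \emph{Proof of (\ref{eq:goal}).} Fix $|\theta|\le L$ and let $z\sim f^{\otimes d}$. For $p=2,4$, Lemma \ref{lem:g} gives $\|g_r(z_i)\|_p\le Cr^{1/p}$. For $r\ge|w_i|$ it also gives
\begin{align*}
\|g_r(z_i+v_i)-g_r(z_i)\|_p&\le C|w_i|r^{1/p-1},\\
|\E[g_r(z_i+v_i)-g_r(z_i)]|&\le C|w_i|^{3/2}r^{-1/2}.
\end{align*}
Sum these geometric series in $r$. The $i$-th summand of $S_1$ or $S_2$ then has absolute mean, second moment and fourth moment at most $C\min\{|w_i|,1\}$. By independence, $\E S_1^4+\E S_2^4\le C(1+D(w))^4$. By (\ref{eq:dom}), (\ref{eq:omega}) and the Cauchy--Schwarz inequality, each of $S_1(z)^2$, $S_1(z')^2$ and $S_2^2$ has integral over $\Omega_L$ at most $C(1+D(w))^2e^{-cD(w)}\le C$.

For $S_3$, note that $|\dot g_r(e^{-s}(z_i+v_i))-\dot g_r(z_i)|\le Cr^{-2}(|s|+|v_i|)$ and $\sum_rr^{-2}\le Cd$. The number of pairs $(i,r)$ with $r<|w_i|$ is at most $\sum_rD(w)/r\le C\sqrt d\,D(w)$. Thus on $\Omega_L$,
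\[
|S_3|\le|u|\,|S_4|+Cd|u|\,(D(w)+d|u|),\qquad S_4=\sum_i\sum_{r\ge|w_i|}(\dot g_r(z_i)-1).
\]
Under $f^{\otimes d}$, the $d$ summands of $S_4$ are independent, centred and bounded by $C\sqrt d$, so $\|S_4\|_4\le Cd$. Now (\ref{eq:dom}) and (\ref{eq:omega}) give $\int_{\Omega_L}S_3^2\dif\mu_w\le C$.

\item[(d)] \emph{One-coordinate updates.} For $w=0$, the first integral in (\ref{eq:post}) equals $2\E(\zeta(\theta)-\zeta_d)^2$. Apply this in dimension $\lfloor d/2\rfloor$. By orthogonality of martingale increments, there is $n\in(d/2,d]$ with $\E(\zeta_n-\zeta_{n-1})^2\le Cd^{-1-2/\beta}$. Take $\phi_d=\zeta_n$, and let $w$ lie on the $i$-th axis.

If $i>n$, then $\cE_w(\zeta_n)=0$. If $i\le n$, let $\zeta_n^{(i)}$ be $\zeta_{n-1}$ applied to the first $n$ coordinates with the $i$-th omitted. By exchangeability,
\[
\cE_w(\zeta_n)=\cE_w(\zeta_n-\zeta_n^{(i)})\le2\E(\zeta_n-\zeta_{n-1})^2.
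\]

\item[(e)] \emph{Rotationally symmetric increments.} Let $h(x)=d^{-1}\sum_ie^{-x_i^2}$. The map $J(\theta)=\E\exp(-e^{2\theta}Z^2)$ is a diffeomorphism from $\R$ onto $(0,1)$. Take $\phi_d=\zeta\circ J^{-1}\circ h$, a Lipschitz function of $h$. By Hoeffding's inequality, (\ref{eq:dom}) and (\ref{eq:omega}), the complement of $\Omega_3$ contributes at most $Ce^{-cd}$ to $\cE_w(\phi_d)$.

Under $p_\theta$, the variable $e^{-(x_i+w_i)^2}-e^{-x_i^2}$ is bounded by $|w_i|$. Its mean is $O(w_i^2)$, because $f$ is even. So $\|h(x+w)-h(x)\|_4\le C(\|w\|+\|w\|^2)/d$, and
\[
\cE_w(\phi_d)\le C\min\{1,d^{-2}(\|w\|^2+\|w\|^4)\}\,e^{-cD(w)}+Ce^{-cd}.
\]
Let $w$ be uniform on the sphere of radius $t\sqrt d$, and represent it as a normalised normal vector. Except with probability $Ce^{-cd}$, at least $d/2$ coordinates satisfy $|w_i|\ge t/4$, and then $D(w)\ge cd\min\{t,1\}^\beta$. For $t\ge1$ the bound is $Ce^{-cd}$. For $t<1$ use $(dt^2+d^2t^4)e^{-cdt^\beta}\le Cd^{1-2/\beta}$.\qedhere
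\end{enumerate}
\end{proof}

\subsection{Optimality of the Cauchy increment distribution}

Set
\[
\sigma_d=\begin{cases}d^{-1}&(\beta>1),\\(d\log d)^{-1}&(\beta=1),\\d^{-1/\beta}&(\beta<1).\end{cases}
\]
As $\sigma\to0$, the increasing function $\Upsilon(\sigma)=\int\min\{|w|,1\}^\beta\gamma_\sigma(w)\dif w$ is of order $\sigma$, $\sigma\log(1/\sigma)$ or $\sigma^\beta$ in these three cases. Hence $d\,\Upsilon(\sigma)\asymp1$ if and only if $\sigma\asymp\sigma_d$.

\begin{proposition}\label{prop:upper}
Let $\Gamma^d$ have the density $\prod_i\gamma_\sigma(w_i)$ with $\sigma\asymp\sigma_d$. If $\|\phi_d\|_\infty\le1$ and $\cE(\phi_d)=o(\sigma^2)$, then $\Var_{P^d}(\phi_d)\to0$.
\end{proposition}

\begin{proof}
Write $\phi=\phi_d$, $\gamma=\gamma_\sigma$ and $\omega(w)=\min\{|w|+\sigma,1\}^{\beta/2}$. Then
\[
\sigma\le C/d,\qquad\int\omega^2\gamma\,\dif w\le C/d.
\]
Let $m(\theta)$ and $s(\theta)^2$ be the mean and variance of $\phi$ under $p_\theta$. We show that $s$ is small in (b), and that $m$ is nearly constant in (c)--(e). Throughout, $\theta'=\theta+\tau$ with $|\tau|\le\sigma$. Estimates are uniform in $\tau$ and locally uniform in $\theta$, and integrals in $\theta$ are over fixed compact intervals.
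\begin{enumerate}
\item[(a)] \emph{A product measure on pairs of states.} Define
\[
\se(\theta,\theta')=\iint\min\{p_\theta(x),p_{\theta'}(y)\}\,\gamma^{\otimes d}(y-x)\,\Delta^2\,\dif x\,\dif y,\qquad\Delta=\phi(y)-\phi(x).
\]
The density of $Q$ is locally bounded below, and an integral of minima is at most the minimum of the integrals. Therefore
\begin{equation}\label{eq:e}
\int\se(\theta,\theta+\tau)\dif\theta\le C\cE(\phi)=o(\sigma^2).
\end{equation}
Let $a=f_{\theta,0}$ and $b=e^\tau f_{\theta',0}$. Assumption \ref{ass} gives
\begin{equation}\label{eq:ab}
\int(1+x^2)\big(\sqrt{a(x)}-\sqrt{b(x+w)}\big)^2\dif x\le C\omega(w)^2\qquad(|w|\le1).
\end{equation}
Let $\sk(s,t)=2st/(s+t)$ be the harmonic mean, with $\sk(0,0)=0$. Define a probability density on $\R^2$ by
\[
K(x,y)=K_{\theta,\theta'}(x,y)=\mathcal Z^{-1}\sk(a(x),b(y))\gamma(y-x).
\]
It is proportional to $\sk(f(e^{-\theta}x),f(e^{-\theta'}y))\gamma(y-x)$, so $K_{\theta',\theta}(y,x)=K_{\theta,\theta'}(x,y)$.

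Put $r_1=2b(y)/(a(x)+b(y))$ and $r_2=2-r_1$, with both equal to $1$ when the denominator vanishes. Then
\begin{gather*}
\sk(a,b)=r_1a=r_2b=\tfrac12(a+b)\{1-(r_1-1)^2\},\\
(r_1-1)^2(a+b)\le2(\sqrt a-\sqrt b)^2.
\end{gather*}
Use (\ref{eq:ab}) for $|y-x|\le1$, and $|r_1-1|\le1$ otherwise. This gives
\begin{equation}\label{eq:r}
\iint(r_1-1)^2\{(1+x^2)a(x)+b(y)\}\gamma(y-x)\dif x\,\dif y\le C/d.
\end{equation}
Hence $\mathcal Z=1+O(1/d)$. By expansion at $r_j=1$, the integrals $\iint r_1^na\gamma$ and $\iint r_2^nb\gamma$ are also $1+O(1/d)$ for each fixed integer $n\ge1$.

Let $\bE$ denote expectation when the pairs $(x_i,y_i)$, $i\le d$, are i.i.d.\ with density $K$. Let $\Lambda_j=\prod_ir_j(x_i,y_i)$ and $\Lambda=\Lambda_1+\Lambda_2$. The joint density is
\[
\mathcal Z^{-d}\Lambda_1\,p_\theta(x)\gamma^{\otimes d}(y-x)=\mathcal Z^{-d}e^{\tau d}\Lambda_2\,p_{\theta'}(y)\gamma^{\otimes d}(y-x).
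\]
It follows that
\begin{equation}\label{eq:three}
\bE\Lambda^n\le C_n,\qquad\bE[\Delta^2/\Lambda]\le C\se(\theta,\theta'),\qquad\bE(\phi(x)-m(\theta))^2\le Cs(\theta).
\end{equation}
The last bound is the Cauchy--Schwarz inequality under $p_\theta\gamma^{\otimes d}$, together with $|\phi|\le1$.

\item[(b)] \emph{Variance within a component.} We prove
\begin{equation}\label{eq:s}
\int s(\theta)^2\dif\theta\to0.
\end{equation}
Take $\tau=0$, so that $K$ is symmetric, and let $\rho$ be its marginal. By (\ref{eq:three}) and H\"older's inequality, $\bE\Delta^2\le C_\epsilon\se(\theta,\theta)^{1-\epsilon}$ for every $\epsilon\in(0,1)$.

Let $t=d^{-5/6}/\sigma$ and $B=\{x:|x|\le d^{1/3},\,a(x)\le t\}$. Since $t\ge cd^{1/6+(1-\beta_0)/\beta_0}$, Lemma \ref{lem:aff} and $\E|Z|^3<\infty$ give $d\int_{B^c}a\to0$. Let $K_B$ be $K$ conditioned on $B\times B$, and let $\rho_B$ be its marginal. For large $d$, we have $K_B^{\otimes d}\le2K^{\otimes d}$ and $\rho_B\le Ca$. Also $\|\rho_B^{\otimes d}-\rho^{\otimes d}\|_1\to0$.

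On $B\times B$ we have $\sk(a(x),a(y))\ge a(x)a(y)/t$ and $\gamma(y-x)\ge c\sigma d^{-2/3}$. So
\[
K_B(x,y)\ge\kappa\rho_B(x)\rho_B(y),\qquad\kappa=c\sigma^2d^{1/6}.
\]
The Markov operator of $K_B$ therefore has norm at most $1-\kappa$ on centred functions, and so does its $d$-th tensor power. Thus
\[
\Var_{\rho^{\otimes d}}(\phi)\le C_\epsilon\kappa^{-1}\se(\theta,\theta)^{1-\epsilon}+o(1).
\]
Choose $\epsilon$ with $\sigma^{-2\epsilon}\le Cd^{1/6}$. Then (\ref{eq:e}) gives $\int\Var_{\rho^{\otimes d}}(\phi)\dif\theta\to0$.

It remains to pass from $\rho^{\otimes d}$ to $p_\theta$. We have $\rho=a\bar r/\mathcal Z$, where $\bar r(x)=\int r_1(x,x+w)\gamma(w)\dif w$. Under $p_\theta$, both $\sum_i(\bar r(x_i)-1)$ and $\sum_i(\bar r(x_i)-1)^2$ are bounded in $L^1$, by (\ref{eq:r}) and $\mathcal Z=1+O(1/d)$.

For $0<\delta<1$ we have $\gamma\ge\delta\gamma_{\delta\sigma}$. Hence $\bar r(x)<\delta/2$ implies $\int r_1(x,x+w)\gamma_{\delta\sigma}(w)\dif w<1/2$. Since $\tau=0$,
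\[
d\int_{\{\bar r<\delta/2\}}a\le4d\iint(r_1-1)^2a\,\gamma_{\delta\sigma}\le Cd\,\Upsilon(\delta\sigma)\le C\delta^{\beta_0/2}.
\]
Off this set, $\log\bar r\ge(\bar r-1)-C_\delta(\bar r-1)^2$. So for each $\epsilon'>0$ there is $L$ such that $p_\theta\le L\rho^{\otimes d}$ outside a set of $p_\theta$-probability $\epsilon'$. Then $s(\theta)^2\le L\Var_{\rho^{\otimes d}}(\phi)+4\epsilon'$, which proves (\ref{eq:s}).

\item[(c)] \emph{A differentiable substitute for $m$.} Let $A(\theta,\theta')=\bE\phi(x)$, so that $A(\theta',\theta)=\bE\phi(y)$. By (\ref{eq:three}),
\begin{equation}\label{eq:A}
|A(\theta,\theta')-m(\theta)|\le C\sqrt{s(\theta)},\qquad|A(\theta,\theta')-A(\theta',\theta)|\le C\sqrt{\se(\theta,\theta')}.
\end{equation}
In the variables $x$ and $z=e^{-\theta'}y$, the density of one pair is proportional to $\sk(f(e^{-\theta}x),f(z))\gamma(e^{\theta'}z-x)$. This is a $C^1$ function of $\theta'$ with values in $L^1$, because $\sk\le2f(z)$, $\E|Z|<\infty$ and $\gamma'\in L^1$. No smoothness of $f$ or $\phi$ is used.

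Let $\ell=\gamma'/\gamma$ and $w_i=y_i-x_i$, and let $\partial$ be the derivative in the second argument. With all covariances taken under $K_{\theta,\theta'}^{\otimes d}$,
\begin{align*}
\partial A(\theta,\theta')&=\Cov\Big(\phi(x),\sum_i(x_i+w_i)\ell(w_i)\Big),\\
\partial A(\theta',\theta)&=-\Cov\Big(\phi(y),\sum_ix_i\ell(w_i)\Big).
\end{align*}
Suppose that $|\eta|\le1$ and $\int\eta\gamma=0$, and let $v(x)^2=\int(r_1(x,x+w)-1)^2\gamma(w)\dif w$. Define $\bar r$ as in (b), so that $\bar r\ge1-v$. Then
\[
|\bE[\eta(w_i)|x_i]|\le\min\{1,v(x_i)/\bar r(x_i)\}\le2v(x_i),
\]
and $\bE[(1+x_i^2)v(x_i)^2]\le C/d$ by (\ref{eq:r}). Apply this to $\eta=\sigma\ell$ and to $\eta=1+w\ell(w)$. Conditioning on $x$ and using (\ref{eq:three}), we obtain
\begin{gather}
|\partial A(\theta,\theta')|\le C\sigma^{-1}\sqrt{s(\theta)},\label{eq:dA}\\
|\partial A(\theta,\theta')+\partial A(\theta',\theta)|\le\Big|\Cov\Big(\Delta,\sum_ix_i\ell(w_i)\Big)\Big|+C\sqrt{s(\theta)}.\label{eq:sum}
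\end{gather}

\item[(d)] \emph{Reduction to one coordinate.} Let $\Delta_i=\bE[\Delta|x_i,y_i]-\bE\Delta$, and let $\Pi=\sum_i\Delta_i$ be the H\'ajek projection of $\Delta-\bE\Delta$. By independence and (\ref{eq:r}), for $j=1,2$,
\[
\bE[\Lambda_j\Pi^2]\le C\sum_i\bE\Delta_i^2+C\Big(\sum_i\big|\bE[(r_j(x_i,y_i)-1)\Delta_i]\big|\Big)^2\le C\,\bE\Pi^2.
\]
Also $\bE\Pi^2=\bE[\Delta\Pi]\le\bE[\Delta^2/\Lambda]^{1/2}\bE[\Lambda\Pi^2]^{1/2}$. Hence $\sum_i\bE\Delta_i^2=\bE\Pi^2\le C\se(\theta,\theta')$.

Each $\Delta_i$ has the form $\tilde g(y_i)-g(x_i)$ with $g,\tilde g$ bounded. Lemma \ref{lem:cauchy} gives
\[
|\bE[\Delta_ix_i\ell(w_i)]|\le C\sigma^{-1}d^{-1/2}(\bE\Delta_i^2)^{1/2}.
\]
Summing over $i$ and using (\ref{eq:sum}),
\begin{equation}\label{eq:key}
|\partial A(\theta,\theta')+\partial A(\theta',\theta)|\le C\sigma^{-1}\sqrt{\se(\theta,\theta')}+C\sqrt{s(\theta)}.
\end{equation}

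\item[(e)] \emph{Variance between components.} Let $I$ be a compact interval, and let $\bar m$ be the Lebesgue average of $m$ over $I$. The function $\chi(\theta)=\int_{-\infty}^\theta(m-\bar m)1_I$ is $2$-Lipschitz and supported in $I$. Set $W(\tau)=\int\chi(\theta)A(\theta,\theta+\tau)\dif\theta$. A change of variable gives
\begin{align*}
W'(\tau)+W'(-\tau)={}&\int\chi(\theta+\tau)\{\partial A(\theta,\theta+\tau)+\partial A(\theta+\tau,\theta)\}\dif\theta\\
&+\int\{\chi(\theta)-\chi(\theta+\tau)\}\,\partial A(\theta,\theta+\tau)\dif\theta.
\end{align*}
This is $o(1)$ by (\ref{eq:key}), (\ref{eq:dA}), (\ref{eq:e}) and (\ref{eq:s}). Integrating over $\tau\in[0,\sigma]$ gives $W(\sigma)-W(-\sigma)=o(\sigma)$.

We now compute the same difference from (\ref{eq:A}). Since $W(-\sigma)=\int\chi(\theta+\sigma)A(\theta+\sigma,\theta)\dif\theta$,
\begin{align*}
W(\sigma)-W(-\sigma)&=\int\{\chi(\theta)-\chi(\theta+\sigma)\}m(\theta)\dif\theta+o(\sigma)\\
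&=-\sigma\int\chi'm\,\dif\theta+o(\sigma).
\end{align*}
The last step uses $\int|m(\theta+\tau)-m(\theta)|\dif\theta=o(1)$, which also follows from (\ref{eq:A}). Therefore $\int_I(m-\bar m)^2\dif\theta=\int\chi'm\,\dif\theta\to0$. With (\ref{eq:s}), this gives $\limsup\Var_{P^d}(\phi)\le4Q(I^c)$, and $I$ is arbitrary.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the optimal rate of the RWM algorithm is $\sigma_d^{-2}$, in the following sense.
\begin{enumerate}
\item[(i)] For any symmetric $\Gamma^d$, every rate of weak consistency satisfies
\[
\liminf\alpha(d)\sigma_d^2>0.
\]
\item[(ii)] Let $\Gamma^d$ have i.i.d.\ Cauchy coordinates of scale $\sigma$. If $\sigma\asymp\sigma_d$, the algorithm mixes with the rate $\sigma_d^{-2}$. The condition $\sigma\asymp\sigma_d$ holds whenever the stationary mean acceptance probability is bounded away from $0$ and $1$.
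\item[(iii)] If $\Gamma^d$ is rotationally symmetric, or is concentrated on the coordinate axes, every rate of weak consistency satisfies $\liminf\alpha(d)/d^{1+2/\beta}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variance of $F$ is nonconstant, so the target is not a location mixture. Thus (i) for $\beta>1$ follows from Theorem \ref{thm:exch}. The other cases of (i), and (iii), follow from Proposition \ref{prop:lower} and Lemma \ref{lem:slow}. The first claim in (ii) follows from Proposition \ref{prop:upper} and Lemma \ref{lem:fast}.

For the second claim, let $w\sim\Gamma^d$ be independent of $\theta\sim Q$. The mean acceptance probability $\bar a$ is the expected total mass of $\mu_w$. The Hellinger bound on total variation within each component, and Lemma \ref{lem:couple}, give for every $t$
\[
\E\Big(1-C\sqrt{D(e^{-\theta}w)}\Big)^+\le\bar a\le Ce^{-ct}+\mathbb P(D(e^{-\theta}w)<t).
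\]
For fixed $\theta$, $D(e^{-\theta}w)$ is a sum of i.i.d.\ variables in $[0,1]$, and its mean is of order $d\,\Upsilon(\sigma)$. Along any subsequence, therefore, $d\,\Upsilon(\sigma)\to0$ forces $\bar a\to1$, and $d\,\Upsilon(\sigma)\to\infty$ forces $\bar a\to0$.
\end{proof}

Theorem \ref{thm:intro} is the case of uniform $f$.

\appendix
\section{Translation invariants}

That higher-order autocorrelations determine a function up to translation goes back to \citet{AK}. We need the following form.

\begin{lemma}\label{lem:ident}
If $G_\eta(F_0)=G_\eta(F_1)$ for all $\eta\in\mathcal T$, then $F_1$ is a translate of $F_0$.
\end{lemma}

\begin{proof}
By continuity, the equality extends to real coefficients. Replace $\eta$ by $\epsilon\eta$ and use $(1+x)\log(1+x)=x+\sum_{n\ge2}(-x)^n/\{n(n-1)\}$. We find that $(F_0*\eta)^n$ and $(F_1*\eta)^n$ have the same mean for every $n\ge2$. By polarisation and complex linearity, the characteristic functions satisfy
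\[
\prod_{j=1}^n\hat F_0(t_j)=\prod_{j=1}^n\hat F_1(t_j)\qquad\text{whenever }t_1+\cdots+t_n=0.
\]
This holds first for $t_j\in2\pi\mathbb Q\setminus\{0\}$, and then for real $t_j$ by continuity. The cases $n=2,3$ show that $\hat F_1/\hat F_0$ is continuous, unimodular and multiplicative near $0$. So it equals $e^{ibt}$ there, for some real $b$. For arbitrary $t$, use the frequencies $t,-t/n,\ldots,-t/n$ with $n$ large to obtain $\hat F_1(t)=e^{ibt}\hat F_0(t)$.
\end{proof}

\section{One-dimensional estimates}
\subsection{Test functions at the critical index}

\begin{lemma}\label{lem:g}
Let Assumption \ref{ass} hold with $\beta=1$. For $0<r\le1$ there is a smooth even function $g_r$, constant outside a compact interval independent of $r$, such that for $j=0,1,2$ and $v\in\R$,
\begin{gather*}
\E g_r(Z)=0,\quad\E[Zg_r'(Z)]=1,\quad\|g_r^{(j)}\|_\infty\le Cr^{-j},\quad\E g_r(Z)^2\le Cr,\\
\E g_r'(Z+v)^2\le Cr^{-2}(r+|v|),\qquad|\E g_r'(Z+v)|\le Cr^{-1}\sqrt{|v|(r+|v|)}.
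\end{gather*}
\end{lemma}

\begin{proof}
For densities $f_1,f_2$ and bounded $b$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
\Big|\int b(f_1-f_2)\Big|\le\big\|\sqrt{f_1}-\sqrt{f_2}\big\|_2\Big(\big\|b\sqrt{f_1}\big\|_2+\big\|b\sqrt{f_2}\big\|_2\Big).
\end{equation}
Let $b=1_{[-L,L]}(\psi_{r,0}-\psi)/(\psi_{r,0}+\psi)$, with $0/0=0$. For a large fixed $L$,
\[
\int b(f_{r,0}-f)=\int_{-L}^L(\psi_{r,0}-\psi)^2\ge cr-Cr/L^2\ge cr/2.
\]
Since $|b|\le1$ and $\|b\psi\|_2^2\le Cr$, we have $\|b\psi_{u,v}\|_2^2\le C(r+|u|+|v|)$ for all $u,v$.

Let $g$ be the convolution of $b$ with a fixed smooth even probability density, rescaled to have support $[-\epsilon r,\epsilon r]$. For $u\in\{0,r\}$, (\ref{eq:hell}) gives
\[
\Big|\int(g-b)f_{u,0}\Big|\le\sup_{|v|\le\epsilon r}\Big|\int b(f_{u,v}-f_{u,0})\Big|\le C\sqrt\epsilon\,r.
\]
Fix $\epsilon$ so small that $\E g(e^rZ)-\E g(Z)\ge cr$. By Minkowski's inequality,
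\[
\|g^{(j)}\|_\infty\le Cr^{-j},\qquad\|g^{(j)}\psi_{u,v}\|_2^2\le Cr^{-2j}(r+|u|+|v|).
\]
By the mean value theorem, $u\mapsto\E g(e^uZ)$ has derivative $c_r\ge c$ at some $u_r\in[0,r]$. Set $g_r(z)=\{g(e^{u_r}z)-\E g(e^{u_r}Z)\}/c_r$. This gives every claim but the last. The last follows from (\ref{eq:hell}) applied to $g_r'$, $f_{0,v}$ and $f$, since $\E g_r'(Z)=0$ by symmetry.
\end{proof}

\subsection{An inequality for the Cauchy kernel}

A direct use of the Cauchy--Schwarz inequality would give the next bound without the factor $(\int\omega^2\gamma)^{1/2}$. We gain that factor by comparing each jump with three jumps of one third of its length.

\begin{lemma}\label{lem:cauchy}
Let $0<\sigma\le1$, $\gamma=\gamma_\sigma$ and $\omega(w)=\min\{|w|+\sigma,1\}^{\beta/2}$. Let $a,b\ge0$ satisfy (\ref{eq:ab}) and $\int(1+x^2)(a+b)\le C$. For bounded $g,\tilde g$, write $\delta=\tilde g(y)-g(x)$ and $\sk=\sk(a(x),b(y))$. Then
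\[
\Big|\iint x\gamma'(y-x)\,\delta\,\sk\,\dif x\,\dif y\Big|\le\frac C\sigma\Big(\int\omega^2\gamma\Big)^{1/2}\Big(\iint\gamma(y-x)\,\delta^2\,\sk\,\dif x\,\dif y\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Work on $\R\times\{0,1\}$ with Lebesgue measure on each copy of $\R$. Let $(\sa,G)$ equal $(a,g)$ on the first copy and $(b,\tilde g)$ on the second. The map $S_w(x,j)=(x+w,1-j)$ preserves the measure, and $S_w^3=S_{3w}$. For $w>0$ put
\begin{gather*}
\nabla_wG=G\circ S_w-G,\qquad k_w=\sk(\sa,\sa\circ S_w),\\
J(w)=\int xk_w\nabla_wG,\qquad N(w)^2=\int k_w(\nabla_wG)^2.
\end{gather*}
The last double integral in the statement is $\int_0^\infty\gamma N^2$. Combining $y-x=w$ with $y-x=-w$, the first is
\[
\int_0^\infty\gamma'(w)\Big\{J(w)+w\int_{\R\times\{1\}}k_w\nabla_wG\Big\}\dif w.
\]
Since $|w\gamma'|\le2\gamma$ and $\omega\ge\sigma$, the second term in braces contributes at most $C\sigma^{-1}\int_0^\infty\gamma\omega N$. By the Cauchy--Schwarz inequality, it suffices to show the same bound for $\int_0^\infty|\gamma'J|$.
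\begin{enumerate}
\item[(a)] Let $w\le1$, $\kappa=\min_{0\le n\le3}\sa\circ S_w^n$ and $\kappa_n=\kappa\circ S_w^{-n}$. From $\nabla_{3w}G=\sum_{n=0}^2(\nabla_wG)\circ S_w^n$ we get
\[
J(3w)-3J(w)=\int x(k_{3w}-\kappa)\nabla_{3w}G-\sum_{n=0}^2\int\{x(k_w-\kappa_n)+nw\kappa_n\}\nabla_wG.
\]
Let $(k,k')$ be $(k_{3w},\kappa)$ or one of the pairs $(k_w,\kappa_n)$. Then $k'$ is the minimum of four consecutive values of $\sa$ along an orbit of $S_w$, and $k$ lies between $k'$ and their maximum. So
\[
\frac{(k-k')^2}k\le4(\sqrt k-\sqrt{k'})^2\le C\sum_{|n|\le2}(\nabla_w\sqrt{\sa})^2\circ S_w^n.
\]
By the Cauchy--Schwarz inequality, (\ref{eq:ab}) and $w\le\omega(w)$,
\[
|J(3w)-3J(w)|\le C\omega(w)\{N(w)+N(3w)\}.
\]
\item[(b)] For $w>1$ we have $|J(w)|\le CN(w)=C\omega(w)N(w)$, because $k_w\le2\sa$. Iterating (a) until the argument exceeds $1$ gives
\[
|J(w)|\le C\sum_{n\ge0}3^{-n}\omega(3^nw)N(3^nw)\qquad(w>0).
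\]
Consequently
\[
\int_0^\infty|\gamma'J|\le C\int_0^\infty\omega(w)N(w)\sum_{n\ge0}9^{-n}|\gamma'(3^{-n}w)|\,\dif w.
\]
Since $t^2|\gamma'(t)|\le\min\{(t/\sigma)^3,\sigma/t\}$ for $t>0$, the inner sum is at most $Cw^{-2}\min\{(w/\sigma)^3,1\}$. The Cauchy tail makes this at most $C\gamma(w)/\sigma$, as required.\qedhere
\end{enumerate}
\end{proof}

\section{Attainability of the rates $d$ and $d^2$}\label{sec:attain}

Let $\Gamma_1^d$ add an $N(0,1)$ variable to one uniformly chosen coordinate. Let $\Gamma_2^d$ add one common $N(0,1)$ variable to all coordinates. Both have nonnegative characteristic functions. The proof of (ii) below is a decomposition argument in the manner of \citet{MR} and \citet{Qin}.

\begin{proposition}
\begin{enumerate}
\item[(i)] Let $\xi_i=\theta+Z_i$, where the $Z_i$ are i.i.d.\ with an arbitrary density $f$. Suppose that $\theta\sim Q$ is independent of them, and is constant or has a density. Then the optimal rate of weak consistency is $d$, and $(\Gamma_1^d+\Gamma_2^d)/2$ attains it.
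\item[(ii)] Let $F$ have density $f_\theta$, where $\theta$ has a positive continuous density on $\R^n$. Suppose that $\theta\mapsto\sqrt{f_\theta}\in L^2$ is locally Lipschitz. Suppose also that the spectral gap of the one-dimensional RWM chain for $f_\theta$ with $N(0,1)$ increments is locally bounded away from $0$. Then the algorithm with $\Gamma_1^d$ mixes with the rate $d^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] \emph{Lower bound in (i).} The differences $\xi_{2j}-\xi_{2j-1}$, $j\le d/2$, are i.i.d.\ with a density. By Plancherel's theorem, the Hellinger affinity of this density and its shift by $v$ is at most $1-c\min\{v^2,1\}$. Let $t=\sum_j\min\{(w_{2j}-w_{2j-1})^2,1\}$. Then $\int\min\{p^d(x),p^d(x+w)\}\dif x\le e^{-ct}$.

So $h_j=\cos(x_{2j}-x_{2j-1})$ satisfies $\sum_j\cE_w(h_j)\le2te^{-ct}\le C$, and $\cE(h_j)\le C/d$ for some $j$. Relabel the coordinates so that $j=1$, and apply Lemma \ref{lem:slow}.

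\item[(b)] \emph{Upper bound in (i).} Let $\phi_d=T^M(h\circ\pi_E)$ with $|E|=k$ and $M/d\to\infty$, so that $\cE(\phi_d)=o(1/d)$. Let $\bar\phi_d=\E[\phi_d(\xi^d)|\theta,(Z_i)_{i\in E}]$, an element of the fixed space $L^2(Q\otimes f^{\otimes k})$. On this space, let $\bar\cE$ be the sum of the Dirichlet forms of the $N(0,1)$ Metropolis updates of the nonconstant coordinates. It is a continuous convex form that vanishes only on constants.

An integral of minima is at most the minimum of the integrals, so Jensen's inequality gives $\bar\cE(\bar\phi_d)\le Cd\,\cE(\phi_d)\to0$. Every weak limit point of $\bar\phi_d$ is therefore constant. Hence the lag-$M$ autocovariance of $h\circ\pi_E$ tends to $0$. Since $T\ge0$, the autocovariances decrease with the lag, and weak consistency follows.

\item[(c)] \emph{Proof of (ii).} Let $|\phi|\le1$ and $\cE(\phi)=o(d^{-2})$. Let $m(\theta)$ and $s(\theta)^2$ be its mean and variance under $f_\theta^{\otimes d}$. Tensorisation of the spectral gap gives $\int_Bs^2\dif\theta\le Cd\,\cE(\phi)=o(1/d)$ on each ball $B$.

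If $\theta,\theta'\in B$ and $\|\theta-\theta'\|\le c/\sqrt d$, the two product laws are within total variation distance $1/2$. Then $|m(\theta)-m(\theta')|\le\sqrt2\,(s(\theta)+s(\theta'))$. Dividing a segment into $O(\sqrt d)$ such pieces gives $\int_B|m(\theta+v)-m(\theta)|\dif\theta\to0$, uniformly for bounded $v$. Hence $\Var_{P^d}(\phi)\to0$, and Lemma \ref{lem:fast} applies.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}
\bibitem[Adler and Konheim(1962)]{AK} R.~L. Adler and A.~G. Konheim. A note on translation invariants. \emph{Proc. Amer. Math. Soc.}, 13:425--428, 1962.
\bibitem[Caracciolo et~al.(1994)]{CPS} S.~Caracciolo, A.~Pelissetto and A.~D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.}, 72:179--182, 1994.
\bibitem[Ibragimov and Has'minskii(1981)]{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
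\bibitem[Jarner and Roberts(2007)]{JR} S.~F. Jarner and G.~O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scand. J. Statist.}, 34:781--815, 2007.
\bibitem[Kamatani(2014)]{K14} K.~Kamatani. Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392, 2014.
\bibitem[Kamatani(2018)]{K18} K.~Kamatani. Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. \emph{Bernoulli}, 24:3711--3750, 2018.
\bibitem[Kamatani(2020)]{K20} K.~Kamatani. Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions. \emph{Stochastic Process. Appl.}, 130:297--327, 2020.
\bibitem[Madras and Randall(2002)]{MR} N.~Madras and D.~Randall. Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.}, 12:581--606, 2002.
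\bibitem[Neal and Roberts(2011)]{NR} P.~Neal and G.~O. Roberts. Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals. \emph{Methodol. Comput. Appl. Probab.}, 13:583--601, 2011.
\bibitem[Neal et~al.(2012)]{NRY} P.~Neal, G.~O. Roberts and W.~K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. \emph{Ann. Appl. Probab.}, 22:1880--1927, 2012.
\bibitem[Qin(2026)]{Qin} Q.~Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.
\bibitem[Roberts et~al.(1997)]{RGG} G.~O. Roberts, A.~Gelman and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 7:110--120, 1997.
\bibitem[Rudolf and Ullrich(2013)]{RU} D.~Rudolf and M.~Ullrich. Positivity of hit-and-run and related algorithms. \emph{Electron. Commun. Probab.}, 18, 2013.
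\bibitem[Vogrinc and Kendall(2021)]{VK} J.~Vogrinc and W.~S. Kendall. Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities. \emph{Ann. Appl. Probab.}, 31:972--1019, 2021.
\end{thebibliography}
\end{document}
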